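# One Operator Is Almost Enough: The Price of Eliminating Fixed-Point Operators from LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Master Theorem of Esparza, Křetínský and Sickert translates LTL formulas in negation normal form into automata without first rewriting them into a small core syntax. We ask how much formula length, counted as tree size, this saves. For the monotone operators defined by a one-step expansion law we prove a dichotomy. A *mixed* operator cannot be eliminated without an exponential blow-up. All other operators, including Release, Weak until and Strong release, can be eliminated at quasi-polynomial cost: negation normal form with $\mathbf X,\mathbf F,\mathbf G$ and any one of $\mathbf U,\mathbf W,\mathbf M,\mathbf R$ suffices. So the exponential blow-up of the textbook rewrite rules is avoidable. A linear translation is impossible, since already for Release and Weak until we prove a lower bound of $\Omega(n^{3/2}/\log n)$.

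## 1 Introduction

Many translations of linear temporal logic (LTL) into automata begin by pushing negations to the atoms. The negation of Until is Release, so a translation that supports few operators must then apply rules such as
$$\varphi\,\mathbf R\,\psi\;\equiv\;(\psi\,\mathbf U\,(\varphi\wedge\psi))\vee\mathbf G\psi .$$
This rule copies $\psi$, and nested applications produce exponentially long formulas. The same happens for the weak-until positive normal form of [1, Section 5.1.5].

The Master Theorem of Esparza, Křetínský and Sickert [3] needs no such step. It treats each least-fixed-point operator together with the greatest-fixed-point operator that has the same expansion law. Its authors list this independence of syntax as an advantage over earlier translations, in which $\mathbf G$ was the only greatest fixed point. They also regard $\mathbf W$ and $\mathbf M$ as essential parts of the syntax.

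An expensive rewrite rule, however, is not a lower bound. In this paper we bound the cost of the best possible rewriting. We consider all monotone operators with a one-step expansion law (Definition 2.1), a class to which the Master Theorem applies unchanged. A simple test divides them into *mixed* and *pure* operators.

***An Exponential Lower Bound.*** For every mixed operator there are formulas of length $O(n)$ whose equivalents in ordinary LTL have length at least $2^n$. This holds even if the equivalents may use negation and bi-implication freely. The simplest mixed operator is $(\varphi\vee\psi)\,\mathbf U\,(\varphi\wedge\psi)$.

***A Superlinear Lower Bound.*** All temporal fixed-point operators of [3] are pure, but they are not interchangeable for free. We give safety formulas of length $O(n)$ that need length $\Omega(n^{3/2}/\log n)$ in negation normal form if $\mathbf M$ and $\mathbf R$ are forbidden, and also if $\mathbf U$ and $\mathbf W$ are forbidden.

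***A Quasi-Polynomial Translation.*** The second bound cannot be raised to an exponential one. Every formula of length $n$ over a fixed finite set of pure operators has an equivalent of length $2^{O(\log^4 n)}$ in negation normal form over $\mathbf X,\mathbf F,\mathbf G,\mathbf U$. Any one of $\mathbf W,\mathbf M,\mathbf R$ can replace $\mathbf U$. To our knowledge, neither a subexponential upper bound nor a superlinear lower bound was known for eliminating Release in this setting.

All results concern equivalence over infinite words, without fresh propositions, and the size of syntax trees. The lower bounds use linearly many propositions. If subformulas are shared, the usual rules have linear cost, so the bounds of [3] on the number of states are unaffected.

***Structure of the Paper.*** Section 2 defines pure and mixed operators. Sections 3 and 4 prove the two lower bounds. Section 5 constructs the translation and concludes with the dichotomy. Section 6 discusses related work and what remains open.

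## 2 Preliminaries

### 2.1 Linear Temporal Logic

Formulas are interpreted on infinite words $w$ over $2^{Ap}$, and $w_i$ is the suffix starting at position $i$. The operators $\mathbf X,\mathbf F,\mathbf G,\mathbf U$ have their usual meaning, and
$$\varphi\mathbf W\psi\equiv(\varphi\mathbf U\psi)\vee\mathbf G\varphi,\qquad \varphi\mathbf M\psi\equiv\psi\mathbf U(\varphi\wedge\psi),\qquad \varphi\mathbf R\psi\equiv\psi\mathbf W(\varphi\wedge\psi).$$

For a set $\mathcal O$ of operators, $\mathrm{LTL}(\mathcal O)$ contains the formulas built from $\mathbf{tt}$, $\mathbf{ff}$ and literals with $\wedge,\vee,\mathbf X,\mathbf F,\mathbf G$ and the operators of $\mathcal O$. These formulas are in negation normal form. The *length* of a formula is the number of nodes of its syntax tree. Negating a formula exchanges $\mathbf F$ with $\mathbf G$, $\mathbf U$ with $\mathbf R$, and $\mathbf W$ with $\mathbf M$, and preserves the length.

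### 2.2 Fixed-Point Operators and Gates

**Definition 2.1.** Let $A\le B$ be monotone Boolean functions of the same arity. They define two *fixed-point operators*, the least and the greatest:
$$\mathbf O_\mu(\vec\varphi)\equiv B(\vec\varphi)\,\mathbf U\,A(\vec\varphi),\qquad \mathbf O_\nu(\vec\varphi)\equiv B(\vec\varphi)\,\mathbf W\,A(\vec\varphi).$$
Both obey the *expansion law* $\mathbf O(\vec\varphi)\equiv A(\vec\varphi)\vee(B(\vec\varphi)\wedge\mathbf X\,\mathbf O(\vec\varphi))$.

The pair $(A,B)=(\psi,\varphi\vee\psi)$ gives $\mathbf U$ and $\mathbf W$, and the pair $(\varphi\wedge\psi,\psi)$ gives $\mathbf M$ and $\mathbf R$. The operators $\mathbf F$ and $\mathbf G$ are also of this form, and so are $\wedge$ and $\vee$, with $A=B$.

The advice functions of [3] replace $\mathbf U$ by $\mathbf W$ or $\mathbf{ff}$, and $\mathbf W$ by $\mathbf U$ or $\mathbf{tt}$, and they commute with $\wedge$ and $\vee$. Hence they replace $\mathbf O_\mu$ by $\mathbf O_\nu$ or $\mathbf{ff}$, and $\mathbf O_\nu$ by $\mathbf O_\mu$ or $\mathbf{tt}$. So the Master Theorem covers all fixed-point operators without copying arguments.

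Fix the truth values of all arguments but one. The expansion law becomes a monotone function $\gamma(d,r)$ of the value $d$ of the remaining argument and the value $r$ of the whole formula at the next position. There are six such functions, which we call *gates*:
$$0,\qquad 1,\qquad \mathit{copy}=d,\qquad \mathit{keep}=r,\qquad \mathit{and}=d\wedge r,\qquad \mathit{or}=d\vee r .$$
The first three ignore $r$ and are called *resets*. If the bit $\rho$ tells whether $\gamma$ is a reset, then
$$\begin{aligned}\gamma(d,r)&=\gamma(d,1)\wedge(\rho\vee r)&&\text{if }\gamma\neq\mathit{or},\\ \gamma(d,r)&=\gamma(d,0)\vee(\neg\rho\wedge r)&&\text{if }\gamma\ne\mathit{and}.\end{aligned}\tag{1}$$

**Definition 2.2.** A fixed-point operator is *mixed* if it has an argument for which both $\mathit{and}$ and $\mathit{or}$ arise in this way. Otherwise it is *pure*.

**Example 2.3.** The left argument of $\mathbf U$ and $\mathbf W$ has the gates $1$ and $\mathit{and}$. The right argument has $\mathit{copy}$ and $\mathit{or}$. So these operators are pure, and dually so are $\mathbf M$ and $\mathbf R$. Clearly $\wedge,\vee,\mathbf F,\mathbf G$ are pure too.

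The operator $\varphi\,\mathbf C\,\psi\equiv(\varphi\vee\psi)\mathbf U(\varphi\wedge\psi)$ is mixed. Like Muller's C-element [8], it returns the common value of its arguments at the nearest position where they agree. By monotonicity, $\mathbf C$ and its greatest-fixed-point version are the only binary mixed operators. △

## 3 Mixed Operators Cost an Exponential

Consider a long periodic word with a few defects of two kinds. With one copy of a formula that detects defects, $\mathbf C$ can report the kind of the first one. An Until that holds its value along the periodic part cannot do this, because each of its arguments can push that value in only one direction. We show that the detector must therefore be duplicated, and that this happens again at every level of nesting.

### 3.1 Finite words as maps

In this section we fix a formula $\Psi$ over $\mathbf X,\mathbf F,\mathbf G,\mathbf U,\mathbf W,\mathbf M,\mathbf R$ that may use arbitrary Boolean connectives anywhere. The *weight* of a formula is its number of occurrences of atomic propositions. Using negation and constants, we may assume without changing the weight that the only temporal operators are $\mathbf X,\mathbf U,\mathbf W$. A *piece* is obtained from a subformula of $\Psi$ by replacing some of its subformula occurrences by constants. Pieces of pieces are again pieces.

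A *valuation* $z$ of a piece assigns a bit to each temporal node. Given $z$ and a letter, we compute values for all nodes bottom-up. Atoms are read from the letter, and Boolean nodes are evaluated as usual. For a temporal node $\theta$:

- If $\theta=\mathbf X\alpha$, its value is $z(\theta)$, and its new bit is the value of $\alpha$.
- If $\theta=\alpha\mathbf U\beta$ or $\theta=\alpha\mathbf W\beta$, its value and its new bit are $\beta\vee(\alpha\wedge z(\theta))$.

Processing a finite word $u$ from right to left yields the *run of $u$ from $z$* and a final valuation $u\cdot z$. The truth values along an infinite word obey these rules. Once the values of its children are known, the *update* of a node's bit at a letter is the identity or a constant map.

We write $u\approx_t v$ if $u\cdot z=v\cdot z$ for all valuations of all pieces of weight at most $t$, and $u\approx v$ if this holds for all $t$. These relations are congruences.

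**Lemma 3.1.** *Let $N$ be the length of $\Psi$. Then $u^{N+1}\approx u^N$ for every finite word $u$.*

*Proof.* Apply $u$ repeatedly. Once the bits below a node have stopped changing, each application acts on the bit of that node by the same map. This map is the identity or a constant, so the bit stops changing after one more application. Induction on the height proves the claim. ∎

### 3.2 Doubling the weight

**Lemma 3.2.** *Let $e$ be a nonempty word with $ee\approx e$. Let $d_1,d_2$ be words with $ed_i\approx d_i\approx d_ie$ and $d_i\approx_t e$. Then*
$$d_1d_2d_1\approx_{2t+1}d_2d_1 .$$

*Proof.* Let $\varphi$ be a piece of weight at most $2t+1$, and let $z$ be a valuation. We may assume that the weight exceeds $t$. Since $d_1\approx d_1e$, we may replace $z$ by $e\cdot z$, and so assume $e\cdot z=z$.

Choose a lowest node $v$ whose subformula has weight greater than $t$. Call the path from $v$ to the root the *spine*. Every subformula rooted off the spine has weight at most $t$. Replacing any spine node by a constant also leaves a piece of weight at most $t$.

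A temporal node is *holding* if all its updates in the run of $e$ from $z$ are the identity. An $\mathbf X$-node is never holding.

**Claim 1.** If $d_i\cdot z\neq z$, then the two valuations differ only on the spine, and the lowest node at which they differ is holding.

Off the spine they agree because $d_i\approx_t e$. Let $\theta$ be the lowest node at which they differ. Both valuations are fixed by $e$, and they agree below $\theta$. So $e$ acts on the bit of $\theta$ by the same map in both runs, and this map has two fixed points. Hence none of the updates composing it is constant, which proves the claim.

If no spine node is holding, then $d_1$ and $d_2$ fix $z$, and we are done. Otherwise let $\eta$ be the lowest holding spine node. We write $\eta=\alpha\mathbf U\beta$, the case of $\mathbf W$ being identical. By Claim 1, the words $e,d_1,d_2$ all fix the part of $z$ strictly below $\eta$. So in the run from $z$ of any product of these words, all copies of the same word perform the same updates on $\eta$.

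**Claim 2.** There is a bit $b$ such that every update of $\eta$ in $d_1$ and $d_2$ is the identity or the constant $b$.

Since $\eta$ is holding, $\alpha$ is true and $\beta$ is false throughout the run of $e$. At least one of them is off the spine. Suppose $\alpha$ is. Then the piece $\alpha\mathbf U\mathbf{ff}$ has weight at most $t$. Start it with top bit $1$ and all other bits as in $z$. The word $e$ preserves the top bit, and therefore so does $d_i$. Thus $\alpha$ is true throughout $d_i$, and we take $b=1$. If $\beta$ is off the spine, the piece $\mathbf{tt}\mathbf U\beta$ with top bit $0$ shows in the same way that $\beta$ is false throughout $d_i$, and we take $b=0$.

**Proof of $d_1d_2d_1\cdot z=d_2d_1\cdot z$.** Let $z'=d_2d_1\cdot z$ and $c=z'(\eta)$. The node $\eta$ has value $c$ throughout the run of $d_1$ from $z'$. This is clear if all updates of $\eta$ in $d_1$ are the identity. Otherwise, by Claim 2, the rightmost $d_1$ sets the bit to $b$, and no later update changes it.

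Being holding, $\eta$ also has value $c$ throughout the run of $e$ from $z'$. Outside the subtree of $\eta$, both runs are therefore runs of the piece in which $\eta$ is replaced by $c$. This piece has weight at most $t$, so $d_1\cdot z'$ and $e\cdot z'$ agree there. On the subtree of $\eta$ both agree with $z'$. Hence $d_1\cdot z'=e\cdot z'=z'$. ∎

### 3.3 The hard formulas

Using propositions $p,a_1,o_1,a_2,o_2,\dots$, define
$$\psi_0=p,\qquad \psi_k=(\neg a_k)\;\mathbf C\;\big((a_k\vee o_k)\wedge\mathbf X\psi_{k-1}\big).$$
The gate applied to the right argument is $\mathit{and}$ where $a_k$ holds, and $\mathit{or}$ elsewhere. Any mixed operator produces the same gates if we fill its other arguments suitably with $\mathbf{tt}$, $\mathbf{ff}$, $a_k$ and $\neg a_k$. The next proof uses only these gates.

**Theorem 3.3.** *For every mixed operator $\mathbf O$ and every $n$ there is a formula $\psi_n\in\mathrm{LTL}(\mathbf O)$ of length $O(n)$ with the following property. Every equivalent formula over $\mathbf X,\mathbf F,\mathbf G,\mathbf U,\mathbf W,\mathbf M,\mathbf R$ and arbitrary Boolean connectives has at least $2^n$ occurrences of atomic propositions.*

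*Proof.* Suppose $\chi\equiv\psi_n$ has weight less than $2^n$. Take $\Psi=\mathbf X\chi$, and $N$ as in Lemma 3.1. We identify a proposition with the letter containing only that proposition. Let $P_0$ be the letter $\emptyset$ and $Q_0$ the letter $p$. Given $P=P_{k-1}$ and $Q=Q_{k-1}$, put
$$e=(o_kP\,a_kQ)^N,\qquad d_\downarrow=e\;o_kP\,a_kP\;e,\qquad d_\uparrow=e\;o_kQ\,a_kQ\;e,$$
$$P_k=d_\downarrow d_\uparrow d_\downarrow,\qquad Q_k=d_\uparrow d_\downarrow .$$

We show by induction that $\psi_k$ is false on every word starting with $P_k$ and true on every word starting with $Q_k$. This is clear for $k=0$. For $k>0$, the two arguments of the top $\mathbf C$ disagree inside the copies of $P$ and $Q$, and also at the first letters of $o_kP$ and $a_kQ$. At these positions the gate passes on the value from the next position. Both arguments are false at the first letter of $a_kP$, and both are true at the first letter of $o_kQ$. The former comes first in $P_k$, and the latter in $Q_k$.

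Next we show $P_k\approx_{2^k-1}Q_k$. Pieces of weight $0$ do not distinguish letters. If $P\approx_tQ$, then Lemma 3.1 gives $ee\approx e$ and $d_\downarrow\approx_t e\approx_t d_\uparrow$. Both $d_\downarrow$ and $d_\uparrow$ begin and end with $e$. So Lemma 3.2 gives $P_k\approx_{2t+1}Q_k$.

Let $z$ be the valuation of $\Psi$ given by the truth values on $\emptyset^\omega$. The root bit of $u\cdot z$ is the truth value of $\chi$ on $u\emptyset^\omega$. Since $P_n\cdot z=Q_n\cdot z$, the formula $\chi$ does not separate $P_n\emptyset^\omega$ from $Q_n\emptyset^\omega$. This is a contradiction. ∎

Expanding $\mathbf C$ by its definition turns $\psi_n$ into a formula of length $O(2^n)$. So for this family the bound is tight up to a constant factor.

## 4 Release and Weak Until Are Not Free

Let a proposition $\tau$ hold exactly at the even positions. The formula $\tau\mathbf R\chi$ conjoins two neighbouring values of $\chi$, whereas $\chi\mathbf U\tau$ and $\chi\mathbf W\tau$ collapse to $\chi\vee\tau$. On such words, a chain of Until operators around $\chi$ therefore has few possible behaviours. We turn this into a lower bound with Nechiporuk's counting method [9].

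Let $m\ge2$ and $k=m(m+1)$. Put $\theta_0=p_1\vee\dots\vee p_k$, and for $1\le l\le k$ put
$$\begin{aligned}\theta_l'&=(\neg\tau\vee\neg u_l)\,\mathbf R\,\big(\tau\,\mathbf R\,(\neg\tau\vee\theta_{l-1})\big),\\ \theta_l&=(\tau\wedge\neg u_l)\,\mathbf W\,\big(\neg\tau\,\mathbf W\,(\tau\wedge\theta'_l)\big).\end{aligned}$$
The formula $\Phi_m=\theta_k$ has length $\Theta(m^2)$.

Fix $p\in\{p_1,\dots,p_k\}$. For $\vec u\in\{0,1\}^k$ and $1\le r\le m$, let $w^{\vec u,r}$ be the following periodic word. The proposition $\tau$ holds at the even positions. The propositions $u_l$ have the constant values $\vec u$. Along the even positions, $p$ follows the pattern $(1^r0^r)^\omega$. Everything else is false.

**Lemma 4.1.** *For every $\sigma\in\{0,1\}^m$ there is $\vec u$ such that, for all $r$, the value of $\Phi_m$ on $w^{\vec u,r}$ is $\sigma_r$.*

*Proof.* Let $x_i$ be the value of $\theta_{l-1}$ at position $2i$. By the expansion laws, the value of $\theta_l$ there is $x_i\wedge x_{i+1}$ if $u_l=1$, and $x_i\vee x_{i+1}$ if $u_l=0$. Call these steps *erosion* and *dilation*.

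Consider a periodic sequence in which runs of $a$ ones alternate with runs of $b$ zeros. Up to a shift, erosion changes $(a,b)$ to $(a-1,b+1)$, and dilation changes it to $(a+1,b-1)$. Once $a$ or $b$ is zero, the sequence is constant and remains so.

Divide the $k$ steps into phases $q=1,\dots,m$. If $\sigma_q=0$, phase $q$ consists of $q$ erosions followed by $q$ dilations. If $\sigma_q=1$, the order is reversed. Starting from $(r,r)$, every phase $q<r$ returns to $(r,r)$. Phase $r$ makes the sequence constantly $\sigma_r$. ∎

A *stream* is a periodic sequence of bits. Temporal operators act on streams in the obvious way. An *elementary map* is one of $\mathbf X,\mathbf F,\mathbf G$, or one of $\wedge,\vee,\mathbf U,\mathbf W$ with one argument fixed to a stream $\pi\in\{0^\omega,1^\omega,(01)^\omega,(10)^\omega\}$.

**Lemma 4.2.** *There are only $O(s^4)$ different compositions of at most $s$ elementary maps.*

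*Proof.* If $\pi$ alternates, then $x\mathbf U\pi=x\mathbf W\pi=x\vee\pi$ and $\pi\mathbf Ux=\pi\mathbf Wx=x\vee(\pi\wedge\mathbf Xx)$. If $\pi$ is constant, each of these four maps is constant, the identity, $\mathbf F$ or $\mathbf G$. So every elementary map other than $\mathbf F$ and $\mathbf G$ has one of the forms
$$\mathbf Xx,\qquad x\wedge\pi,\qquad x\vee\pi,\qquad x\vee(\pi\wedge\mathbf Xx).$$

Consider a composition of at most $s$ maps of these forms. Its output at position $i$ is either constantly $1$ or $\bigvee_{h\in S}x_{i+h}$, where $S\subseteq[0,s]$ is a possibly empty arithmetic progression of difference $1$ or $2$. This description depends only on the parity of $i$. To see this, add the maps one at a time on the input side:

- The first form shifts $S$.
- The second leaves $S$ unchanged, empties it, or restricts it to one parity.
- The third leaves $S$ unchanged or makes the output $1$.
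- The fourth leaves $S$ unchanged or turns it into an interval, raising its maximum by at most one.

This gives $O(s^4)$ compositions.

In a composition containing $\mathbf F$ or $\mathbf G$, the first of them to be applied outputs $0^\omega$ or $1^\omega$, because its input is periodic. The remaining maps send each of these two streams to one of the four streams $\pi$. So the count grows only by a constant factor. ∎

**Theorem 4.3.** *Let $n$ be the length of $\Phi_m$. Every formula of $\mathrm{LTL}(\mathbf U,\mathbf W)$ or of $\mathrm{LTL}(\mathbf M,\mathbf R)$ equivalent to $\Phi_m$ has length $\Omega(n^{3/2}/\log n)$.*

*Proof.* After negating if necessary, we have a formula $\Psi\in\mathrm{LTL}(\mathbf U,\mathbf W)$ of the same length $s$ that is equivalent to $\Phi_m$ or to its negation. Choose $p\in\{p_1,\dots,p_k\}$ with $c\le s/k$ occurrences in $\Psi$. Since $\Phi_m$ depends on $p$, we have $c\geq1$.

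The nodes of $\Psi$ whose subformula contains $p$ form a tree with $c$ leaves and $c-1$ branching nodes. Its other nodes form $2c-1$ possibly empty chains. On $w^{\vec u,r}$, a subformula without $p$ yields one of the four streams $\pi$, independently of $r$. So each chain computes a composition of elementary maps that depends only on $\vec u$.

These $2c-1$ maps and the number $r$ determine the value of $\Psi$ on $w^{\vec u,r}$. Lemmas 4.1 and 4.2 give $2^m\le O(s^4)^{2c-1}$. Hence $c=\Omega(m/\log s)$ and $s\ge kc=\Omega(m^3/\log s)$. Since $n=\Theta(m^2)$, the result follows. ∎

**Example 4.4.** Replace every $\mathbf W$ in $\Phi_m$ by $\mathbf U$. The result $\varphi$ belongs to the customary syntax $\mathrm{LTL}(\mathbf U,\mathbf R)$. If the advice $X$ contains all its Until-subformulas, then the formula $\varphi[X]_\nu$ of [3] is $\Phi_m$. The safety fragment of the customary syntax has only $\mathbf X,\mathbf G,\mathbf R$. By Theorem 4.3, it has no equivalent of $\varphi[X]_\nu$ of linear length. In this precise sense $\mathbf W$, and dually $\mathbf M$, is essential for the Master Theorem. △

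## 5 Eliminating Pure Operators

The formula $b\mathbf R\chi$ checks $\chi$ up to and including the next $b$. The formula $\chi\mathbf Ub$ ignores $\chi$ at that position. So Until can imitate Release with one copy of $\chi$ if the word has spare positions on which to put the markers. We show that for a chain of nested operators such positions can always be created.

The strategy is as follows:

- View a chain of $k$ operators as a grid of gates with $k$ rows (Section 5.1).
- Show that, after a computation with bounded lookahead, at least half of the columns can be left idle (Sections 5.2 and 5.3).
- Spread out the other columns, and simulate each in two positions (Section 5.4).
- Use advice to remove the difference between least and greatest fixed points (Section 5.5).

Fix $\mathbf O\in\{\mathbf U,\mathbf W\}$. The *cost* of a property of words is the least $c$ such that both the property and its complement have formulas of $\mathrm{LTL}(\mathbf O)$ of length at most $c$. Applying $\mathbf X$, $\mathbf F$ or $\mathbf G$ increases the cost by at most one. A propositional formula of size $S$, possibly with negations, over properties of cost at most $c$ has cost $O(Sc)$.

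### 5.1 Grids

**Definition 5.1.** A *grid* with $k$ rows assigns a gate $\gamma_{j,i}$ to each *cell* $(j,i)$, where $1\le j\le k$ and $i\ge0$. Each row is declared *conjunctive*, and then contains no $\mathit{or}$, or *disjunctive*, and then contains no $\mathit{and}$. A *solution* consists of bits $x_j(i)$ with $x_0(i)=0$ and
$$x_j(i)=\gamma_{j,i}\big(x_{j-1}(i),\,x_j(i+1)\big).$$
The grid is *grounded* if every row contains infinitely many resets.

In asymptotic bounds we assume $k\geq2$, adding a row of $\mathit{copy}$ gates if necessary.

For $i\le h$, the equations express $x_j(i)$ as a monotone function $f^h_{j,i}(z_1,\dots,z_k)$ of the column $z=x(h)$. We call $h$ the *horizon*. For $h'\ge h$, the function $f^{h'}_{j,i}$ arises from $f^h_{j,i}$ by substituting $f^{h'}_{l,h}$ for each $z_l$. Hence:

(∗) When the horizon moves to the right, constant functions remain constant with the same value, and equal functions remain equal.

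In a grounded grid, a cell is determined by the cells of the row below up to the next reset. By induction on $j$, each $f^h_{j,i}$ is then constant for large $h$. So a grounded grid has exactly one solution.

We use one result from the literature. Kuhtz and Finkbeiner [6] proved that deciding whether a given finite word satisfies a given LTL formula is in $\mathrm{AC}^1(\mathrm{logDCFL})$. This class is contained in $\mathrm{AC}^2\subseteq\mathrm{NC}^3$. So the problem has circuits of fan-in two and depth $O(\log^3N)$ on inputs of size $N$.

Call a function *shallow* if it has circuits of fan-in two and depth $O(\log^3k)$. Each output bit then has a propositional formula of size $2^{O(\log^3k)}$.

**Lemma 5.2.** *For $h-i=O(k^2)$, the value $f^h_{j,i}(z)$ is a shallow function of $z$ and of the gates in columns $i,\dots,h-1$.*

*Proof.* Append a column with the constant gates $z_1,\dots,z_k$. By (1), a conjunctive row is evaluated by $\theta_j=\rho_j\mathbf R(a_j\vee(b_j\wedge\theta_{j-1}))$, and a disjunctive row by $\theta_j=(\neg\rho_j)\mathbf U(a_j\vee(b_j\wedge\theta_{j-1}))$. Here $\theta_0=\mathbf{ff}$, and the propositions $\rho_j,a_j,b_j$ are read off the gates. Now apply [6]. ∎

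### 5.2 A row computes few functions

For a nonconstant monotone function $g$ of $k$ bits, define
$$\alpha(g)=\max\{t: g(0^{t-1}1^{k-t+1})=1\},\qquad \beta(g)=\min\{t:g(1^t0^{k-t})=1\},$$
where $t$ ranges over $1,\dots,k$. Write $g\sqsubseteq g'$ if both of the following hold:

- $\alpha(g)\le\alpha(g')$, and in case of equality $g\ge g'$ pointwise;
- $\beta(g)\le\beta(g')$, and in case of equality $g\le g'$ pointwise.

This is a partial order, and the projections satisfy $z_1\sqsubseteq\dots\sqsubseteq z_k$. If $g\sqsubseteq g'$ and $g\ne g'$, then $\alpha+\beta$ is strictly larger for $g'$.

**Lemma 5.3.** *The nonconstant members of $f^h_{j,0},f^h_{j,1},\dots,f^h_{j,h}$ form a $\sqsubseteq$-nondecreasing sequence. In particular, this sequence changes at most $2k-2$ times, and two of its members are equal iff they have the same $\alpha$ and $\beta$.*

*Proof.* We first show that $g\sqsubseteq g'$ implies
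$$g\sqsubseteq g\wedge g'\sqsubseteq g'\qquad\text{and}\qquad g\sqsubseteq g\vee g'\sqsubseteq g'.\tag{2}$$
Both new functions are nonconstant. If $g$ and $g'$ are pointwise comparable, then each new function is $g$ or $g'$, and we are done. Otherwise $\alpha(g)<\alpha(g')$ and $\beta(g)<\beta(g')$. The parameters of $g\wedge g'$ are $(\alpha(g),\beta(g'))$, and those of $g\vee g'$ are $(\alpha(g'),\beta(g))$. So (2) only requires $g\wedge g'\le g,g'\le g\vee g'$, which holds.

Call a sequence *sorted* if its nonconstant members are $\sqsubseteq$-nondecreasing. We proceed by induction on $j$. Row $0$ is constant. For $j\geq1$, consider the sequences
$$S_i=(f^h_{j-1,0},\dots,f^h_{j-1,i-1},\;f^h_{j,i},\dots,f^h_{j,h}).$$
The sequence $S_h$ is sorted. This is trivial for $j=1$, and otherwise follows from the induction hypothesis and $f^h_{j-1,h}=z_{j-1}\sqsubseteq z_j=f^h_{j,h}$.

We obtain $S_i$ from $S_{i+1}$ by replacing $f^h_{j-1,i}$ with a gate applied to this entry and its right neighbour. The new entry is constant, or equals one of the two, or is the conjunction or disjunction of two nonconstant neighbours. By (2) the sequence remains sorted. Hence $S_0$ is sorted.

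The remaining claims follow because $\alpha+\beta$ lies between $2$ and $2k$ and increases at each change. ∎

### 5.3 Thinning a grid

Put $E=2k^2$ and $H=2E$. We classify the cells by looking a bounded distance ahead.

- A cell $(j,i)$ is *closed* if $f^{i+H}_{j,i}$ is constant, and this constant is its *value*. The cells of row $0$ are closed with value $0$. All other cells are *open*.
- An open cell $(j,i)$ is *redundant* if row $j$ has a next open cell $(j,i')$, with $i<i'\le i+H$, and $f^{i+H}_{j,i}=f^{i+H}_{j,i'}$.
- The remaining open cells are *essential*. A position whose column contains an essential cell is an *event*.

The *thinned grid* $\gamma'$ has the gate $\mathit{keep}$ in every cell that is not essential. In an essential cell $(j,i)$ it has the gate $\gamma_{j,i}$, except that an argument coming from a closed cell, $(j-1,i)$ or $(j,i+1)$, is replaced by the value of that cell. Rows remain conjunctive or disjunctive.

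**Lemma 5.4.**

1. *Any $H$ consecutive positions contain at most $E$ events.*
2. *Let $\gamma$ be grounded, with solution $x$. If $y$ satisfies the equations of $\gamma'$ at all positions $i\ge i_0$, then $y$ and $x$ agree on all open cells at these positions.*

*Proof.* (1) Consider the positions $i$ with $h-H\le i<h$. If $(j,i)$ is open, then $f^h_{j,i}$ is nonconstant by (∗). If two consecutive open cells of a row in this range have the same function for horizon $h$, then the left one is redundant, again by (∗). By Lemma 5.3, each row has at most $2k-1$ essential cells in the range.

(2) Fix an open cell $(j_1,i_1)$ with $i_1\geq i_0$. Choose $t>i_1$ such that $f^t_{j_1,i_1}$ is constant, and put $h=t+H$. For $b\in\{0,1\}$ and $i\le h$, let $x^b_j(i)=f^h_{j,i}(b,\dots,b)$. Define $y^b$ to be $b$ in rows $1,\dots,k$ at all positions $i\ge t$, and extend it to the left by the equations of $\gamma'$.

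We show that $y^b$ and $x^b$ agree on all open cells $(j,i)$ with $i\le h$. The induction goes from right to left, and upwards within a column.

*Case $t\le i\le h$.* Since $h\le i+H$, the function $f^h_{j,i}$ is nonconstant. Being monotone, it maps $(b,\dots,b)$ to $b$.

*Case $i<t$, and $(j,i)$ is redundant.* Let $(j,i')$ be the next open cell. The gates of $\gamma'$ in row $j$ at positions $i,\dots,i'-1$ are $\mathit{keep}$, and $y^b_j$ is constant from $t$ on. So $y^b_j(i)=y^b_j(i')$. Since $i+H\le h$, we also have $x^b_j(i)=x^b_j(i')$. Apply the induction hypothesis to $(j,i')$.

*Case $i<t$, and $(j,i)$ is essential.* On an open argument, $y^b$ and $x^b$ agree by induction. A closed argument has been replaced by its value. This is also its value in $x^b$, since $i+1+H\le h$. So the two gates give the same result.

By monotonicity, $y^0\le y\le y^1$ at the positions from $i_0$ to $t$. At $(j_1,i_1)$ we have $y^0=x^0=x=x^1=y^1$ by the choice of $t$. Hence $y=x$ there. ∎

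### 5.4 From grounded grids to formulas

A *description* consists of a property $g_{j,\gamma}$ for each row $j$ and gate $\gamma$. For each $j$ these properties partition the set of words, and $g_{j,\mathit{or}}$ or $g_{j,\mathit{and}}$ is empty. The *grid of a word* $w$ has the gate $\gamma$ in cell $(j,i)$ iff $w_i$ satisfies $g_{j,\gamma}$. We write $\mathit{reset}_j$ for $g_{j,0}\vee g_{j,1}\vee g_{j,\mathit{copy}}$.

**Proposition 5.5.** *If all properties of a description with $k$ rows have cost at most $c$, then the property "the grid is grounded and its solution has $x_k(0)=1$" has cost at most $c\cdot2^{O(\log^3k)}$.*

*Proof.* **Scheduling the events.** Let $e_1<e_2<\dots$ be the finite or infinite sequence of events. Define
$$s_m=\min_{r\ge0}\,(e_{m+r}-2r),$$
where $r$ ranges over the indices for which $e_{m+r}$ exists. By Lemma 5.4(1), $e_{l+E}\ge e_l+2E$ whenever both exist. So the minimum is attained at some $r<E$. It follows that
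$$e_m-E<s_m\le e_m,\qquad s_m+2\le s_{m+1},$$
and that $s_m$ is determined by the events in $[e_m,e_m+H)$. We call $s_m-1$ and $s_m$ the *slots* of $e_m$. Different events have disjoint slots, in the order of the events. The slots of an event $e_m\ge E$ are nonnegative.

**Simulating a column in two slots.** We define bits $K_j,L^0_j,L^1_j$ at each position $q\geq 0$. Let $b_j=1$ if row $j$ is conjunctive, and $b_j=0$ otherwise.

- $K_j$ holds at $q$ iff $q=s_m$ for some $m$ such that $\gamma'_{j,e_m}$ is a reset.
- $L_j^d$ has the value $\gamma'_{j,e_m}(d,b_j)$ if $q=s_m-1$, and the value $b_j$ at all other positions.

Slots never lie to the right of their event. So these bits are fixed functions of the columns $q,\dots,q+4H$ of the grid, and hence properties of $w_q$. We bound their cost below.

Using formulas for these properties and their complements, put $Y_0=\mathbf{ff}$, $\delta_j=L_j^0\vee(L_j^1\wedge Y_{j-1})$, and
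$$Y_j=\begin{cases}\delta_j\;\mathbf O\;K_j&\text{if row $j$ is conjunctive,}\\ (\neg K_j)\;\mathbf O\;\delta_j&\text{otherwise.}\end{cases}$$
The formula $Y_j$ contains a single copy of $Y_{j-1}$. Let $Y(q)$ be the vector of truth values of these formulas at position $q$. By the expansion law, $Y(q)=Y(q+1)$ if $q$ is not a slot. Together with (1), the expansion law also gives, for $e_m\ge E$,
$$Y_j(s_m-1)=\gamma'_{j,e_m}\big(Y_{j-1}(s_m-1),\,Y_j(s_m+1)\big).\tag{3}$$

**Reading column $E$.** Let $i\ge E$. A position $q\geq0$ *represents* $i$ if the slots of all events before $i$ are smaller than $q$, and the slots of all other events are at least $q$. One such position is $q(i)=\min(i,s_m-1)$, where $e_m$ is the first event at or after $i$. If there is no such event, take $q(i)=i$.

The vector $Y$ is the same at all positions representing $i$. Call it $y(i)$. If $i$ is not an event, then $y(i)=y(i+1)$. If $i=e_m$, then $s_m-1$ represents $i$ and $s_m+1$ represents $i+1$. By (3), $y$ satisfies the equations of $\gamma'$ from position $E$ on.

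By Lemma 5.4(2), on words with a grounded grid the bit $x_j(E)$ is therefore expressed by
$$T_j=[(j,E)\text{ is closed with value }1]\;\vee\;\Big([(j,E)\text{ is open}]\wedge\bigvee_{q=0}^{E}\big([q(E)=q]\wedge\mathbf X^qY_j\big)\Big).$$

**Length.** The three bracketed properties and $K_j,L^0_j,L^1_j$ are shallow functions of $O(H)$ consecutive columns:

- To classify a cell as closed or open and find its value, evaluate its function on $0^k$ and $1^k$ by Lemma 5.2.
- The two functions in the test for redundancy are nonconstant by (∗). By Lemma 5.3 it suffices to compare them on the vectors that define $\alpha$ and $\beta$.
- Finding next open cells, counting events and comparing positions take depth $O(\log k)$.

Substitute the properties $\mathbf X^ig_{j,\gamma}$ into the resulting propositional formulas. This bounds all these costs, and hence the length of $T_j$, by $c\cdot2^{O(\log^3k)}$.

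**Complements and column $0$.** The dual grid has the gates $\neg\gamma_{j,i}(\neg d,\neg r)$ for $j\ge2$, and $\neg\gamma_{1,i}(0,\neg r)$ in row $1$. If the original grid is grounded, so is the dual, and its solution is the complement of $x$ in rows $1,\dots,k$. Our construction yields formulas $\overline T_j$ for it.

Groundedness is the property $\mathit{Gr}=\bigwedge_j\mathbf{GF}\,\mathit{reset}_j$, of cost $O(kc)$. The property $P_j=\mathit{Gr}\wedge T_j$ has the complement $\neg\mathit{Gr}\vee\overline T_j$. So its cost is at most $c\cdot2^{O(\log^3k)}$. The property in the statement is $\mathit{Gr}\wedge f^E_{k,0}(P_1,\dots,P_k)$, and a last application of Lemma 5.2 bounds its cost. ∎

### 5.5 Grounding a grid with advice

Fix a finite set of pure operators. A *chain* is a sequence of formulas $\theta_1,\dots,\theta_k$ in which each $\theta_j$ with $j\geq2$ applies one of these operators to $\theta_{j-1}$, in one argument, and to *side formulas* in the others. We count $\theta_1$ as a side formula and put $\theta_0=\mathbf{ff}$.

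The side formulas describe a grid. Row $1$ has constant gates giving the value of $\theta_1$. Row $j\geq2$ has the gates of the expansion law of $\theta_j$. Purity makes each row conjunctive or disjunctive, and the truth values of the $\theta_j$ form a solution.

This grid need not be grounded. However, a row with finitely many resets is eventually constant. As in [3], we certify its final value by relying on advice about smaller subformulas.

**Lemma 5.6.** *If all side formulas of a chain have cost at most $c$, then $\theta_k$ has cost at most $c\cdot2^{O(\log^3k)}$.*

*Proof.* Call row $j$ *loose* on a word if it has finitely many resets. Row $1$ is never loose. For $j\geq2$, let $A_j(\chi)$ and $B_j(\chi)$ be the two functions defining the top operator of $\theta_j$, applied to its side formulas and to $\chi$ in place of $\theta_{j-1}$. Put $V_j(\chi)=\mathbf FA_j(\chi)$ if this operator is a least fixed point, and $V_j(\chi)=\mathbf GB_j(\chi)$ otherwise.

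On a suffix without resets in row $j$, the formula $\theta_j$ agrees with $V_j(\theta_{j-1})$. Indeed, on such a suffix $A_j$ is always false if the row is conjunctive, and $B_j$ is always true if it is disjunctive. In particular, the formula of a loose row is eventually constant.

For $0\le a<j$ and a bit $b$, consider the grid formed by rows $a+1,\dots,j-1$, with $b$ substituted for the first argument of the gates in its lowest row. Let $\sigma^b_{a,j}$ say that this grid is grounded and its top row is true at the current position. For $j=a+1$, let $\sigma^b_{a,j}$ be the constant $b$. By Proposition 5.5 these properties have cost at most $c\cdot2^{O(\log^3k)}$.

Form a graph on $\{0,\dots,k\}\times\{0,1\}$. For $a<j$ and $j\geq2$, label the edge from $(a,b)$ to $(j,b')$ by
$$\bigwedge_{a<l<j}\mathbf{GF}\,\mathit{reset}_l\;\wedge\;\mathbf G\neg\mathit{reset}_j\;\wedge\;\mathbf G\,[\,V_j(\sigma^b_{a,j})\text{ has value }b'\,].$$
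Let $\mathit{adv}_{j,b}$ say that some path from $(0,0)$ to $(j,b)$ has all its labels true. Repeated halving of paths [11] expresses this by a propositional formula of size $k^{O(\log k)}$ in the labels. So $\mathit{adv}_{j,b}$ has cost at most $c\cdot2^{O(\log^3k)}$.

**Claim 1.** If $\mathit{adv}_{j,b}$ holds at position $i$, then $\theta_j$ has value $b$ from $i$ on.

We use induction along the path. Suppose $\theta_a$ has value $b$ from $i$ on, and the label of the edge from $(a,b)$ to $(j,b')$ holds at $i$. The rows in between are grounded, so their solution is unique. Hence $\sigma^b_{a,j}$ agrees with $\theta_{j-1}$ from $i$ on. The last two conjuncts of the label then show that $\theta_j$ has value $b'$ from $i$ on.

**Claim 2.** If row $j$ is loose, then some $\mathit{adv}_{j,b}$ holds at almost all positions.

Take the path from $(0,0)$ through all loose rows up to $j$, each paired with its eventual value. The rows between consecutive vertices have infinitely many resets. After the last reset in any loose row, and once all loose rows have become constant, every label on this path holds.

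Now change the description so that the gate in row $j$ is the constant $b$ wherever $\mathit{adv}_{j,b}$ holds. By Claim 1 this is well defined, and the truth values of the $\theta_j$ are still a solution. By Claim 2 the new grid is grounded on every word. So $\theta_k$ is exactly the property of Proposition 5.5 for the new description. ∎

### 5.6 The translation and the dichotomy

**Theorem 5.7.** *Fix a finite set $\mathcal O$ of pure operators and $\mathbf O\in\{\mathbf U,\mathbf W,\mathbf M,\mathbf R\}$. Every formula of $\mathrm{LTL}(\mathcal O)$ of length $n$ is equivalent to a formula of $\mathrm{LTL}(\mathbf O)$ of length $2^{O(\log^4n)}$.*

*Proof.* First let $\mathbf O\in\{\mathbf U,\mathbf W\}$. The operator $\mathbf X$ commutes with all fixed-point operators, so we push it to the leaves. We regard each resulting formula $\mathbf X^i\ell$, with $\ell$ a literal or constant, as one leaf of cost at most $n$. The tree now has at most $n$ nodes, and all inner nodes are pure operators.

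Let $c(N)$ be the largest cost of a subtree with at most $N$ nodes. From the root of such a subtree, always descend to a largest child. This path is a chain. Each of its side formulas is a leaf or has at most $N/2$ nodes. By Lemma 5.6,
$$c(N)\le c(\lfloor N/2\rfloor)\cdot2^{O(\log^3n)}\qquad\text{for }2\le N\le n.$$
Since $c(1)\le n$, we get $c(n)\le2^{O(\log^4n)}$.

The cost also bounds the length of a formula for the complement. Negating that formula settles the cases $\mathbf O=\mathbf R$ and $\mathbf O=\mathbf M$. ∎

Since $\mathbf F\varphi\equiv\mathbf{tt}\,\mathbf U\,\varphi$ and $\mathbf G\varphi\equiv\varphi\,\mathbf W\,\mathbf{ff}$, every formula over $\neg,\wedge,\vee,\mathbf X,\mathbf U$ has in particular a weak-until positive normal form of quasi-polynomial length.

**Theorem 5.8 (Dichotomy).** *Fix a finite set $\mathcal O$ of fixed-point operators and $\mathbf O\in\{\mathbf U,\mathbf W,\mathbf M,\mathbf R\}$. For formulas of $\mathrm{LTL}(\mathcal O)$ of length at most $n$, over arbitrarily many propositions, the worst-case length of a shortest equivalent in $\mathrm{LTL}(\mathbf O)$ is*

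- *at most $2^{O(\log^4n)}$ if all operators of $\mathcal O$ are pure, and*
- *$2^{\Theta(n)}$ otherwise.*

*Proof.* The first case is Theorem 5.7, and the lower bound in the second is Theorem 3.3. Each operator of $\mathcal O$ is definable by a fixed formula of $\mathrm{LTL}(\mathbf O)$. Substituting these definitions gives length $2^{O(n)}$. ∎

## 6 Discussion

The question studied here comes from the remarks on syntax in [3]. So does the idea in Section 5.5 of checking advice along the subformula order after a stabilization point.

The closest classification we know is due to Berkholz, Kuske and Schwarz [2]. They show that, in modal logic, locally monotone Boolean connectives can be eliminated at polynomial cost, while eliminating bi-implication costs an exponential. Pfau [10] proves an exponential gap for bi-implication in CTL. The upper bound of [2] rewrites each connective so that a chosen argument occurs once. Our translation instead treats a whole chain at a time. Theorem 3.3 shows that for temporal operators monotonicity does not suffice.

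Succinctness bounds for LTL have been derived from the size of automata [7] and, for fragments without binary temporal operators, from combinatorial proof systems [4]. The first method cannot give our lower bounds, because our hard formulas have equivalents in the target syntax with linearly many distinct subformulas.

Several of our tools are borrowed. The node $v$ in Lemma 3.2 is Spira's separator [13]. Idempotent words are standard in the algebraic study of Until, for instance in [14]. The phases of Lemma 4.1 are the openings and closings of mathematical morphology [12]. Viewing chains of LTL operators as monotone planar circuits is due to Kuhtz and Finkbeiner [6], and Lemma 5.3 is related to the interval structure of such circuits used by Goldschlager [5]. The new steps are the doubling lemma, the count of behaviours on clocked words, and the thinning and rescheduling of grids.

Two questions remain open. First, the cost of eliminating Release lies between $\Omega(n^{3/2}/\log n)$ and $2^{O(\log^4n)}$, and we do not know whether it is polynomial. Second, our translation uses $\mathbf F$, $\mathbf G$ and complements of subformulas, so it does not preserve the syntactic safety and co-safety fragments. Eliminating $\mathbf W$ or $\mathbf M$ inside these fragments, where the Master Theorem uses them, could be more expensive than Theorem 4.3 shows.
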